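# One Estimator for Every Covariate Shift: The Exact Minimax Risk When the Signal Lies in the Major Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Wu, Fan and Jin (2024) study over-parameterized linear regression under covariate shift when the source covariance $\Sigma_S$ has a few major directions and many minor ones. They analyze ridge regression for small shifts in the minor directions and Principal Component Regression (PCR) for large ones. We ask what the best possible target risk is when the signal lies in the unknown major subspace, and whether it can be reached without knowing the target. For Gaussian data with an eigengap and $\operatorname{tr}\Sigma_S=o(n)$, we find the local minimax risk of every target, including its leading constant. One estimator attains it for all targets at once, in any dimension, and its risk formula holds under the weaker condition $\operatorname{tr}\Sigma_S^2=o(n)$. Both traces mark real transitions. When $\operatorname{tr}\Sigma_S\gg n$, not knowing the target has an unbounded price. When $\operatorname{tr}\Sigma_S^2\gg n$, the rate $1/n$ can fail even for a known target of rank one. Ridge regression and PCR can miss the optimum by a factor of nearly $n$. In the benign overfitting regime, every interpolator that does not know the target loses a factor of order $\sqrt n$ on some target.

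## 1 Introduction

A model is often trained before anyone knows the distribution on which it will be used. In well-specified, under-parameterized models this costs little: maximum likelihood never looks at the target, yet it is minimax optimal under covariate shift (Ge et al., 2024). Over-parameterized models need regularization, and the right amount generally depends on the target.

Tang et al. (2024) describe this dependence for a source covariance with $k$ major directions and many minor ones. If the target has little variance in the minor directions, ridge regression generalizes well, even when it interpolates. Otherwise ridge regression can be limited to the rate $1/\sqrt n$, whereas PCR achieves $1/n$ if the signal lies in the major directions. Their ridge bound involves three matrices. The matrix $\mathcal T$ compares target and source in the major directions, $\mathcal U$ multiplies them in the minor directions, and $\mathcal V$ is the square of the minor source covariance.

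These results concern two particular algorithms. They leave open how hard the problem is, and whether the division into two cases is needed:

> *If the signal lies in the major directions, what is the smallest achievable risk on each target, and can one estimator achieve it on all targets?*

We show that the same three matrices give the answer. When the minor eigenvalues are small and $\operatorname{tr}\Sigma_S=o(n)$, the optimal risk is

$$
(1+o(1))\,\frac{v^2\operatorname{tr}\mathcal T+\|\beta^\star\|^2_{\Sigma_S^{-1}}\operatorname{tr}\mathcal U}{n},
\tag{1}
$$

where $\beta^\star$ is the signal and $v^2$ is the noise variance. The sample size needed to reach this risk is governed by $k+\operatorname{tr}\mathcal V$.

**Our contributions.**

1. We construct an estimator that uses no target information and whose error matrix is $(1+o(1))\Gamma/n$, for an explicit matrix $\Gamma$ (Theorem 1). It requires only $k+\operatorname{tr}\mathcal V=o(n)$. If $\operatorname{tr}\Sigma_S=o(n)$, it is locally minimax with the exact constant for every target, even against estimators that know the target (Theorem 2).

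2. We locate the limits of this result. Beyond $\operatorname{tr}\Sigma_S\asymp n$, not knowing the target costs a factor of order $\operatorname{tr}\Sigma_S/n$, until this factor reaches $n$ (Theorem 4). Beyond $\operatorname{tr}\mathcal V\asymp n$, the fast rate is impossible even for a known target supported on the major directions (Theorem 5).

3. We show that ridge regression and PCR, with or without sample splitting, can be polynomially suboptimal. In the benign overfitting regime, no interpolator is within $o(\sqrt n)$ of the optimum on all targets (Theorem 6).

### 1.1 Related work

**Out-of-distribution generalization.** The benign overfitting bounds of Bartlett et al. (2020) and Tsigler and Bartlett (2023) were extended to covariate shift by Mallinar et al. (2024) and Tang et al. (2024). Lei et al. (2021) and Liu et al. (2025) study minimax estimation over a known ellipsoid, with estimators that use the target covariance. Wang (2023) shows that no single ridge parameter suits all targets. In our problem the signal is constrained to an unknown subspace, and learning that subspace is responsible for the second term of (1).

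**Principal Component Regression.** Hucker and Wahl (2023), Green and Romanov (2024) and Kim et al. (2026) analyze the in-distribution risk of PCR. The minor directions inflate the empirical eigenvalues and create a bias, which Zhao (2026) addresses by subtracting a floor from these eigenvalues. Ranade and Sahai (2026) show in a stylized model that accurate predictors in the span of the data may need a large norm. The same mechanism drives Theorem 4, whose conclusion resembles the conflict between global and local risk in Cai et al. (2007).

**Efficient estimation.** Our model is a predictor envelope model. In fixed dimension, $\Gamma$ is the asymptotic covariance found by Cook et al. (2013), so the formula itself is not new. What is new is that it describes the risk on all targets in arbitrary dimension. The closest dimension-free result is that of Koltchinskii et al. (2020), who estimate linear functionals of a principal component efficiently when the effective rank is $o(n)$. Their Remark 3.1 considers efficiency beyond that condition unlikely. Theorem 1 shows that it is possible in the regression problem. We follow their use of the van Trees inequality.

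Estimating functions of a covariance through polynomials and U-statistics follows Kong and Valiant (2018). Lu (2026) uses contour integrals of resolvents to estimate a given linear functional in proportional dimension. Our main technical step is a matrix variance bound for these U-statistics that does not grow with the degree of the polynomial.

## 2 Covariate shift with signal in the major directions

### 2.1 Data

We observe $n$ independent copies $(x^{(l)},y^{(l)})$ of

$$
x\sim N(0,\Sigma_S),\qquad y=x^T\beta^\star+\epsilon,\qquad \epsilon\sim N(0,v^2)\ \text{independent of }x,
$$

collected in $X\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^n$. We call $\theta=(\Sigma_S,\beta^\star,v)$ an *instance*. We write everything in a basis where $\Sigma_S=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d$. The learner does not know this basis. The subscripts $k$ and $-k$ denote the first $k$ and the last $d-k$ coordinates, where $1\le k<d$.

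**Assumption 1.** For constants $0<a<b\le K$,

$$
\lambda_1,\dots,\lambda_k\in[b,K],\qquad \lambda_{k+1},\dots,\lambda_d\in(0,a],\qquad \beta^\star_{-k}=0,\qquad \|\beta^\star\|,\,v\in[1/K,K].
$$

Throughout, $c$, $C$ and $\varepsilon_0$ denote positive constants that depend only on $(a,b,K)$. In particular, they do not depend on $d$, $k$ or the target.

### 2.2 Evaluation

A *target* is any nonzero second moment matrix $\Sigma_T\succeq0$. The excess risk is $\mathcal R(\hat\beta)=\|\hat\beta-\beta^\star\|^2_{\Sigma_T}$, where $\|u\|_A^2=u^TAu$. Expectations are over both covariates and noise. An estimator is *target-free* if it does not depend on $\Sigma_T$.

The neighborhood $\mathcal N_\varepsilon(\theta)$ consists of the instances $(\Sigma',\beta',v')$ in which $\beta'$ lies in the top-$k$ eigenspace of $\Sigma'$ and

$$
\max\{\|\Sigma'-\Sigma_S\|_F,\ \|\beta'-\beta^\star\|,\ |v'-v|\}\le\varepsilon .
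$$

A *rotation* of $\theta$ is an instance $(Q\Sigma_SQ^T,Q\beta^\star,v)$ with $Q$ orthogonal.

### 2.3 The quantities that govern the risk

Following Tang et al. (2024), let

$$
\mathcal T=\Sigma_{S,k}^{-1/2}\Sigma_{T,k}\Sigma_{S,k}^{-1/2},\qquad \mathcal U=\Sigma_{S,-k}\Sigma_{T,-k},\qquad \mathcal V=\Sigma_{S,-k}^2 ,
$$

and let $\tilde\lambda=\sum_{j>k}\lambda_j$ and $r_k=\tilde\lambda/\lambda_{k+1}$. We also put $D=\operatorname{tr}\Sigma_S^2\asymp k+\operatorname{tr}\mathcal V$. Define

$$
\psi(\lambda)=\sum_{i\le k}\frac{\lambda_i(\beta_i^\star)^2}{(\lambda_i-\lambda)^2},\qquad
\phi(\lambda)=\begin{cases}1/\lambda,&\lambda\text{ near }[b,K],\\[1mm] \dfrac{\lambda\psi(\lambda)}{v^2+\lambda^2\psi(\lambda)},&\lambda\text{ near }[0,a],\end{cases}
\tag{2}
$$

and set $\Gamma=\Gamma_\theta=v^2\phi(\Sigma_S)$. Thus $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_d)$, where

$$
\frac1{\gamma_i}=\frac{\lambda_i}{v^2}\quad(i\le k),\qquad\qquad \frac1{\gamma_j}=\frac{\lambda_j}{v^2}+\frac1{\lambda_j\psi(\lambda_j)}\quad(j>k).
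\tag{3}
$$

On $[0,a]$ the function $\psi$ is Lipschitz and lies in $[c,C]$, and $\psi(0)=\|\beta^\star\|^2_{\Sigma_S^{-1}}$. Hence $c\Sigma_S\preceq\Gamma\preceq C\Sigma_S$, so that $\operatorname{tr}(\Sigma_T\Gamma)\asymp\operatorname{tr}\mathcal T+\operatorname{tr}\mathcal U$. More precisely,

$$
\operatorname{tr}(\Sigma_T\Gamma)=v^2\operatorname{tr}\mathcal T+(1+O(\lambda_{k+1}))\,\|\beta^\star\|^2_{\Sigma_S^{-1}}\operatorname{tr}\mathcal U .
\tag{4}
$$

We measure an estimator by its *relative risk*

$$
\operatorname{Rel}(\hat\beta;\theta,\Sigma_T)=\frac{n\,\mathbb E_\theta\mathcal R(\hat\beta)}{\operatorname{tr}(\Sigma_T\Gamma_\theta)} .
$$

## 3 The exact risk on every target

### 3.1 Warm-up: fixed dimension

The following classical calculation motivates (3). For $j>k$, there are two ways to estimate the coordinate $\beta_j^\star$. Least squares errs through the label noise, with asymptotic variance $v^2/(n\lambda_j)$. PCR with $k$ components errs through the tilt of the empirical eigenvectors, with asymptotic variance $\lambda_j\psi(\lambda_j)/n$. These errors are uncorrelated, so their best combination has variance $\gamma_j/n$. It is realized by the spectral estimator $\phi(\hat\Sigma_S)X^TY/n$, where $\hat\Sigma_S=X^TX/n$.

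In high dimension this estimator fails. A power of $\hat\Sigma_S$ contains terms in which one sample is multiplied by itself, and these produce factors $\|x\|^2/n\approx\operatorname{tr}\Sigma_S/n$. We therefore remove every term in which a sample is repeated.

### 3.2 The U-filter estimator

Let $S_l=x^{(l)}x^{(l)T}$ and $z_l=x^{(l)}y^{(l)}$. For a polynomial $p(\zeta)=\sum_rp_r\zeta^r$, define

$$
M_r=\operatorname*{avg}_{l_1,\dots,l_{r+1}\text{ distinct}}S_{l_1}\cdots S_{l_r}z_{l_{r+1}},\qquad \hat\beta_p=\sum_rp_rM_r .
$$

Then $\mathbb E\hat\beta_p=p(\Sigma_S)\Sigma_S\beta^\star$ in every dimension. It remains to choose $p$ close to the unknown filter $\phi$.

Fix a small constant $\varrho$ and large constants $C_0,C_1$, as specified in Lemma 7. Let $\Omega_0,\Omega_1\subset\mathbb C$ be the open $2\varrho$-neighborhoods of $[0,a]$ and $[b,K]$. Let $\mathcal C_0,\mathcal C_1$ be the boundaries of the corresponding $\varrho$-neighborhoods, and let $\mathcal C=\mathcal C_0\cup\mathcal C_1$. Write $\|\cdot\|_{\mathcal C}$ for the $L^2$ norm with respect to arc length. Put $m=\lceil C_1\log n\rceil$, and let $\mathcal L$ be the orthogonal projection in $L^2(\mathcal C)$ onto polynomials of degree less than $m$.

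- **Step 1: Estimate the filter.** Let $\bar z$ be the mean of $z_l$ over the first half of the sample. For a function $f$ on $\Omega_1$, extended by zero to $\Omega_0$, let $T(f)=\bar z^T\hat\beta_{\mathcal Lf}$, with $\hat\beta_{\mathcal Lf}$ computed on the second half. Set
$$
\hat\psi(\zeta)=T\big(w\mapsto w^{-1}(w-\zeta)^{-2}\big),\qquad \hat v^2=\|Y\|^2/n-T\big(w\mapsto w^{-1}\big).
$$
Define $\hat\phi$ on $\mathcal C$ by substituting these in (2). Set it to zero wherever it is undefined or exceeds $C_0$ in modulus.

- **Step 2: Apply the filter.** Let $\hat p$ minimize $\|p-\hat\phi\|_{\mathcal C}$ over real polynomials of degree less than $m$ that satisfy $\|p-1/\zeta\|_{\mathcal C_1}\le1/n$. Output $\hat\beta_{\rm U}=\hat\beta_{\hat p}$, computed on the full sample.

The estimator uses only the data and $(a,b,K)$.

### 3.3 Matching upper and lower bounds

**Theorem 1.** *Under Assumption 1, if $n\ge CD$, then*

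$$
(1-\delta_n)\,\Gamma\ \preceq\ n\,\mathbb E\big[(\hat\beta_{\rm U}-\beta^\star)(\hat\beta_{\rm U}-\beta^\star)^T\big]\ \preceq\ (1+\delta_n)\,\Gamma,\qquad \delta_n=C(D/n)^{1/4}.
$$

*In particular, $|\operatorname{Rel}(\hat\beta_{\rm U};\theta,\Sigma_T)-1|\le\delta_n$ for every target $\Sigma_T$.*

For the lower bound, let $r_T=\sum_{j\le\operatorname{rank}\Sigma_T}\lambda_j$. Note that $r_T\le\min\{\operatorname{tr}\Sigma_S,\ K\operatorname{rank}\Sigma_T\}$.

**Theorem 2.** *Let $\theta$ satisfy Assumption 1. For every target, every $n$ and every $0<\varepsilon\le\varepsilon_0$,*

$$
\inf_{\hat\beta}\ \sup_{\theta'\in\mathcal N_\varepsilon(\theta)}\operatorname{Rel}(\hat\beta;\theta',\Sigma_T)\ \ge\ \frac{1-C\varepsilon}{1+Cr_T/(n\varepsilon^2)} .
$$

*The infimum includes estimators that know $\Sigma_T$ and $\theta$.*

**Corollary 3.** *Consider a sequence of instances satisfying Assumption 1 with fixed constants, and a sequence of targets. Suppose that $\operatorname{tr}\Sigma_S=o(n)$, or more generally that $D+r_T=o(n)$. Then, for fixed $\varepsilon\le\varepsilon_0$,*

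$$
\inf_{\hat\beta}\ \sup_{\theta'\in\mathcal N_\varepsilon(\theta)}\operatorname{Rel}(\hat\beta;\theta',\Sigma_T)\longrightarrow1 ,
$$

*and the target-free estimator $\hat\beta_{\rm U}$ attains the limit.*

*Proof.* The neighborhoods are nested, so the lower bound follows from Theorem 2 with radius $(r_T/n)^{1/3}$. Every instance in $\mathcal N_{\varepsilon_0}(\theta)$ satisfies Assumption 1 with slightly relaxed constants and has $\operatorname{tr}\Sigma'^2\le CD$. Apply Theorem 1 with those constants. ∎

Together with (4), this gives (1). We draw three conclusions.

1. **Small and large shifts need no separate treatment.** The optimal risk is linear in $\Sigma_T$, and the cross-covariance between major and minor target coordinates plays no role.

2. **The cost of a shift in the minor directions is $\operatorname{tr}\mathcal U/n$.** The PCR bound of Tang et al. (2024, Theorem 5 and Lemma 6) has $\|\Sigma_T\|\operatorname{tr}\Sigma_S/n$ in its place, which can be far larger. By (4), the leading coefficient does not involve $v$ when the minor eigenvalues are small. It is the cost of finding the major subspace.

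3. **Finding that subspace is free for targets supported on it.** If $\Sigma_{T,-k}=0$, the risk of $\hat\beta_{\rm U}$ is asymptotically $v^2\operatorname{tr}\mathcal T/n$, the same as for least squares on the true major coordinates. This holds even if $\operatorname{tr}\Sigma_S\gg n$, when the row space of $X$ is nearly orthogonal to the signal (Lemma 11).

**Remark 1 (Other designs).** Appendix A uses Gaussianity only through inequality (6), moment bounds for linear forms, and independence of the coordinates. Theorem 1 therefore also holds when $\epsilon/v$ and the coordinates of $\Sigma_S^{-1/2}x$ are independent, centered and $\sigma$-sub-Gaussian. The constants then also depend on $\sigma$.

**Remark 2 (Computation).** Direct evaluation of $M_r$ takes $n^{O(\log n)}d$ operations. Appendix A.4 gives a randomized substitute that takes $n^Cd$ operations and preserves Theorem 1.

## 4 Limits of simultaneous optimality

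### 4.1 When knowing the target helps

Suppose $n\ge CD$. Theorems 1 and 2, with $\varepsilon=\varepsilon_0$, show that $\hat\beta_{\rm U}$ is within a factor $C(1+\tilde\lambda/n)$ of the local minimax value on every target. For $\tilde\lambda\le n^2$, no target-free estimator improves the order of this factor.

**Theorem 4.** *Under Assumption 1, let $\tilde\lambda\ge Cn$. For every target-free estimator there is a rotation of $\theta$ on which one of the following holds:*

- *$\mathbb E\mathcal R(\hat\beta)\ge\|\beta^\star\|^2/4$ for a target $uu^T$ with $\|u\|=1$;*
- *$\mathbb E\mathcal R(\hat\beta)\ge c\tilde\lambda/n$ for the target $I_d$.*

If $n\ge CD$, a learner who knows the target has risk $O(1/n)$ in the first case by using $\hat\beta_{\rm U}$. In the second case, returning zero gives risk $\|\beta^\star\|^2$. Not knowing the target thus costs at least a factor $c\min\{n,\tilde\lambda/n\}$.

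### 4.2 When the fast rate is impossible

**Theorem 5.** *Under Assumption 1, let $\Sigma_T=e_ie_i^T$ for some $i\le k$. For every $0<\varepsilon\le\varepsilon_0$,*

$$
\inf_{\hat\beta}\ \sup_{\theta'\in\mathcal N_\varepsilon(\theta)}\mathbb E_{\theta'}\mathcal R(\hat\beta)\ \ge\ c\,(\beta_i^\star)^2\min\Big\{\frac{\operatorname{tr}\mathcal V}{n^2},\ \varepsilon^4\Big\}.
$$

For bounded $k$, some $(\beta^\star_i)^2$ is bounded below, so the rate $1/n$ requires $\operatorname{tr}\mathcal V=O(n)$. The sample size condition in Theorem 1 therefore has the right order for every minor spectrum.

### 4.3 Slow rates for ridge regression, PCR and interpolation

We now assume $r_k\ge Cn$, the regime of high effective rank that underlies benign overfitting. A *shrinkage estimator* has the form $w(\hat\Sigma_S)X^+Y$, where $0\le w\le1$ and $w$ may depend on $X$. Examples are ridge regression with a nonnegative penalty, minimum-norm interpolation, gradient flow and ordinary PCR. *Split PCR*, the version of Tang et al. (2024), finds principal components on one half of the sample and runs least squares on the other.

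**Theorem 6.** *Suppose Assumption 1 holds and $r_k\ge Cn$.*

1. *There is a unit vector $u$ in the major subspace such that every shrinkage estimator has $\mathbb E\mathcal R\ge c\min\{\tilde\lambda/n,1\}^2$ on the target $uu^T$.*
2. *If also $\operatorname{tr}\mathcal V\ge Cn\lambda_{k+1}^2$, there is such a vector $u$ for which split PCR, with any number of components up to $n/2$, has $\mathbb E\mathcal R\ge c\min\{\operatorname{tr}\mathcal V/n,1\}^2$.*
3. *If $k\le n/2$, every target-free estimator with $X\hat\beta=Y$ has relative risk at least $c\sqrt n$ for some rotation of $\theta$ and some target.*

For example, fix a small $\alpha>0$ and take

$$
\Sigma_S=\operatorname{diag}\big(1,\ n^{-2\alpha}I_{\lceil n^{1+\alpha}\rceil}\big),\qquad \beta^\star=e_1,\qquad v=1,\qquad \Sigma_T=e_1e_1^T .
$$

Here $\tilde\lambda\asymp n^{1-\alpha}$ and $\operatorname{tr}\mathcal V\asymp n^{1-3\alpha}$. All shrinkage estimators and split PCR have risk at least $cn^{-6\alpha}$, while $\hat\beta_{\rm U}$ has the optimal risk $(1+o(1))/n$. This gap occurs although the target has no variance in the minor directions.

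## 5 Conclusion and discussion

When the signal lies in the major directions, $\mathcal T$ and $\mathcal U$ determine the best achievable risk, and $k+\operatorname{tr}\mathcal V$ determines the sample size needed to achieve it. As in the under-parameterized case, one estimator is optimal for all targets, and this remains true until the effective rank of the source reaches $n$. In the benign overfitting regime, such an estimator cannot interpolate.

Our results assume an eigengap, bounded signal and noise levels, and $\beta^\star_{-k}=0$. We have not determined the exact constant when $D\asymp n$, or for known targets with $r_T\gtrsim n$. It would also be useful to find a cheaper estimator with the same error matrix.

## Appendix A. The U-filter estimator

In the appendices we write $\Sigma=\Sigma_S$ and $\beta=\beta^\star$. The symbol $\oint$ denotes the counterclockwise integral over $\mathcal C$, divided by $2\pi\mathrm i$. The resolvent $R=R(\zeta)=(\zeta-\Sigma)^{-1}$ is diagonal and has norm at most $1/\varrho$ on $\mathcal C$. Norms of complex vectors are Hermitian.

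### A.1 Polynomial approximation

**Lemma 7.** *The constants $\varrho,C_0,C_1$ can be chosen, depending only on $(a,b,K)$, so that $|v^2+\zeta^2\psi(\zeta)|\ge c$ on $\Omega_0$ and the following holds for $n\ge2$. Let $f$ be $\phi$, or one of the functions to which $T$ is applied in Step 1, with $\zeta\in\mathcal C_0$. Then $f$ is holomorphic on $\Omega_0\cup\Omega_1$, is bounded there by $C_0-1$, and satisfies $\|\mathcal Lf-f\|_{\mathcal C}\le1/n$.*

*Proof.* Take $\varrho\le(b-a)/8$. Then $\psi$ and $\psi'$ are bounded on $\Omega_0$, and $v^2+\lambda^2\psi(\lambda)\ge K^{-2}$ on $[0,a]$. Decreasing $\varrho$ gives the lower bound on the denominator, and hence holomorphy and boundedness.

The closed region bounded by $\mathcal C$ is a union of two disjoint compact convex sets, so it has connected complement. The Bernstein–Walsh theorem (Ransford, 1995, Theorem 6.3.1) states that a function holomorphic on a fixed neighborhood of such a region has uniform polynomial approximation error $O(e^{-cm})$ in degree less than $m$. Here $c$ depends only on the region and the neighborhood. By the uniform boundedness principle, the implied constant is uniform over functions bounded by $C_0$. Now take $C_1$ large. ∎

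For $f$ holomorphic on $\Omega_0\cup\Omega_1$, Cauchy's formula gives $|f(\lambda_i)|\le C\|f\|_{\mathcal C_1}$ for $i\le k$. Since $\beta_{-k}=0$,

$$
|u^Tf(\Sigma)\Sigma\beta|\le C\|f\|_{\mathcal C_1}\|u\|_\Sigma .
\tag{5}
$$

### A.2 Expansion and variance bound

Let $Z_l=(x^{(l)},\epsilon^{(l)})$ and $E_l=S_l-\Sigma$. Define symmetric vector-valued kernels, depending on $\zeta$, by

$$
h_1(Z_1)=R\big(\zeta E_1R\beta+x^{(1)}\epsilon^{(1)}\big),\qquad h_{s+1}=R\,\mathcal Ah_s ,
$$

where

$$
(\mathcal Ah)(Z_1,\dots,Z_{s+1})=\frac1{s+1}\sum_{l=1}^{s+1}E_l\,h\big((Z_{l'})_{l'\ne l}\big).
$$

Each $h_s$ is *degenerate*: its expectation in any one argument is zero. Let $H_s(\zeta)$ be the average of $h_s$ over all subsets of $s$ samples.

**Lemma 8.** *For every polynomial $p$ of degree less than $m\le n$,*

$$
\hat\beta_p=p(\Sigma)\Sigma\beta+\oint p(\zeta)\sum_{s=1}^mH_s(\zeta)\,d\zeta .
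$$

*This is an algebraic identity, so it also holds for data-dependent $p$.*

*Proof.* It suffices to take $p=\zeta^r$. Expanding $R$ at infinity shows that, for matrices $B_1,\dots,B_s$ and an integer $q\ge0$,

$$
\oint\zeta^qRB_1R\cdots B_sR\,d\zeta=\sum_{q_0+\dots+q_s=q-s}\Sigma^{q_0}B_1\Sigma^{q_1}\cdots B_s\Sigma^{q_s},
$$

where the sum is over nonnegative integers and is empty if $s>q$. In $M_r$, substitute $S_l=\Sigma+E_l$ and $z_l=(\Sigma+E_l)\beta+x^{(l)}\epsilon^{(l)}$. Collect the terms with exactly $s$ centered factors. For $s=0$ this gives $\Sigma^{r+1}\beta$. For $s\ge1$, their indices form a uniformly distributed tuple of distinct samples, and the display shows that they sum to

$$
\oint\zeta^r\operatorname*{avg}_{l_1,\dots,l_s\text{ distinct}}RE_{l_1}\cdots RE_{l_{s-1}}h_1(Z_{l_s})\,d\zeta=\oint\zeta^rH_s\,d\zeta .\qquad∎
$$

Write $x=\Sigma^{1/2}g$ and $G=gg^T-I$. For every real matrix $B$,

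$$
\mathbb E\langle B,G\rangle^2\le2\|B\|_F^2 .
\tag{6}
$$

By duality, $\|\mathbb E[\xi G]\|_F^2\le2\,\mathbb E\xi^2$ for every real random variable $\xi$.

**Lemma 9.** *For a real, symmetric, degenerate kernel $h$ of order $s$ and any $u\in\mathbb R^d$,*

$$
\mathbb E(u^T\mathcal Ah)^2\le2\|u\|^2_\Sigma\,\mathbb E\|h\|^2_\Sigma,\qquad
\mathbb E\|\mathcal Ah\|^2_\Sigma\le\frac{2(D+K^2s)}{s+1}\,\mathbb E\|h\|^2_\Sigma .
$$

*Proof.* For a fixed vector $f$, (6) gives $\mathbb E(u^TE_1f)^2\le2\|u\|^2_\Sigma\|f\|^2_\Sigma$. The first claim follows by conditioning and convexity. Summing this bound over $u=\sqrt{\lambda_j}e_j$ also gives $\mathbb E\|E_1f\|_\Sigma^2\le2D\|f\|^2_\Sigma$.

Now expand $(s+1)^2\,\mathbb E\|\mathcal Ah\|^2_\Sigma$. Each of the $s+1$ diagonal terms is at most $2D\,\mathbb E\|h\|^2_\Sigma$. The $s(s+1)$ cross terms are equal. To bound one, condition on $Z_3,\dots,Z_{s+1}$, and put $F(Z)=\Sigma^{1/2}h(Z,Z_3,\dots,Z_{s+1})$ and $\tau_{ijl}=\mathbb E[G_{ij}F_l(Z)]$. By independence of $Z_1$ and $Z_2$, the cross term equals

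$$
\mathbb E\big[F(Z_2)^TG^{(1)}\Sigma^2G^{(2)}F(Z_1)\big]=\sum_{i,j,l}\lambda_i^2\,\tau_{ijl}\tau_{ilj}\le K^2\sum_{i,j,l}\tau_{ijl}^2\le2K^2\,\mathbb E\|F\|^2 .
$$

The last step applies the dual form of (6) to each $F_l$. Adding the terms proves the second claim. ∎

The factor $1/(s+1)$ in Lemma 9 cancels the factorial in the variance of a U-statistic. This is why the next bound does not grow with $m$.

**Lemma 10.** *If $n\ge C(D+m)$, then for all $\zeta\in\mathcal C$ and $u\in\mathbb R^d$,*

$$
\mathbb E|u^TH_1|^4\le\frac{C\|u\|_\Sigma^4}{n^2},\qquad \mathbb E\Big|u^T\sum_{s=2}^mH_s\Big|^2\le\frac{CD}{n^2}\|u\|_\Sigma^2 .
$$

*Proof.* The variable $u^Th_1$ is the centered version of $(u^TRx)(\zeta x^TR\beta+\epsilon)$. Its fourth moment is at most $C\|u\|_\Sigma^4$. The first claim follows because $H_1$ is an average of $n$ independent centered terms.

By degeneracy, kernels evaluated on different subsets of the sample are uncorrelated. Thus the $H_s$ are uncorrelated, and $\mathbb E|u^TH_s|^2=\binom ns^{-1}\mathbb E|u^Th_s|^2$. Let $A_s=\binom ns^{-1}\mathbb E\|h_s\|^2_\Sigma$, so that $A_1\le CD/n$. Apply Lemma 9 to real and imaginary parts, and use that $R$ is bounded and commutes with $\Sigma$. Since $\binom n{s+1}^{-1}=\frac{s+1}{n-s}\binom ns^{-1}$, for $s<m$ we get

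$$
A_{s+1}\le\frac{C(D+s)}{n-s}A_s\le\frac{A_s}2,\qquad \mathbb E|u^TH_{s+1}|^2\le\frac{C(s+1)}nA_s\|u\|^2_\Sigma .
$$

Summing over $s$ proves the second claim. ∎

### A.3 Proof of Theorem 1

Since $D\ge b^2$ and $m=O(\log n)$, the condition $n\ge CD$ lets us apply Lemma 10 to the full sample and to either half.

*The estimated filter.* Let $f$ be a function used in Step 1. Put $z=\Sigma\beta$ and $e=\hat\beta_{\mathcal Lf}-f(\Sigma)z$. Lemmas 7, 8 and 10, together with (5) and Cauchy–Schwarz on $\mathcal C$, give $\mathbb E|u^Te|^2\le C\|u\|_\Sigma^2/n$. The vector $\bar z$ is independent of $e$, has mean $z$, and has covariance at most $C\Sigma/n$. Therefore

$$
\mathbb E\big|T(f)-z^Tf(\Sigma)z\big|^2\le2\,\mathbb E|\bar z^Te|^2+2\,\mathbb E|(\bar z-z)^Tf(\Sigma)z|^2\le\frac Cn\Big(1+\frac Dn\Big)\le\frac Cn .
$$

For the two choices of $f$, the quantity $z^Tf(\Sigma)z$ equals $\psi(\zeta)$ and $\mathbb Ey^2-v^2$. So $\hat\psi(\zeta)$ and $\hat v^2$ have mean squared error at most $C/n$.

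By Lemma 7, formula (2) is Lipschitz near the true values $(\psi(\zeta),v^2)$, and truncation is inactive there. Elsewhere $|\hat\phi-\phi|\le2C_0$. Hence $|\hat\phi-\phi|\le C(|\hat\psi-\psi|+|\hat v^2-v^2|)$ on $\mathcal C_0$, while $\hat\phi=\phi$ on $\mathcal C_1$.

The polynomial $\mathcal L\phi$ is real by conjugation symmetry, and it is feasible in Step 2. It follows that

$$
\Delta:=\|\hat p-\phi\|_{\mathcal C}\le2\|\hat\phi-\phi\|_{\mathcal C}+1/n .
$$

Thus $\Delta\le C$ always, and $\mathbb E\Delta^4\le C\,\mathbb E\Delta^2\le C/n$.

*The remainder.* Since $\phi(\Sigma)\Sigma\beta=\beta$, Lemma 8 gives $\hat\beta_{\rm U}-\beta=\oint\phi H_1\,d\zeta+\mathrm{rem}$, where

$$
\mathrm{rem}=(\hat p-\phi)(\Sigma)\Sigma\beta+\oint(\hat p-\phi)H_1\,d\zeta+\oint\hat p\sum_{s=2}^mH_s\,d\zeta .
$$

Bound the first term by (5) and the constraint in Step 2. For the second, use

$$
\mathbb E\big[\Delta^2\|u^TH_1\|^2_{\mathcal C}\big]\le(\mathbb E\Delta^4)^{1/2}\big(\mathbb E\|u^TH_1\|^4_{\mathcal C}\big)^{1/2}.
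$$

For the third, use $\|\hat p\|_{\mathcal C}\le C$. Lemma 10 and $\Sigma\preceq C\Gamma$ then give

$$
\mathbb E|u^T\mathrm{rem}|^2\le C\Big(\frac1{n^2}+\frac1{n^{3/2}}+\frac D{n^2}\Big)\|u\|_\Sigma^2\le C\sqrt{\frac Dn}\cdot\frac{\|u\|^2_\Gamma}n .
\tag{7}
$$

*The leading term.* The vector $\oint\phi H_1\,d\zeta$ is the average of $n$ independent copies of $\chi=\oint\phi h_1\,d\zeta$. Evaluate the residues, using $\zeta\phi(\zeta)=1$ on $\Omega_1$. This gives $\chi_i=x_i\epsilon/\lambda_i$ for $i\le k$, and

$$
\chi_j=x_j\Big[\phi(\lambda_j)\epsilon+\big(1-\lambda_j\phi(\lambda_j)\big)\sum_{i\le k}\frac{\beta_ix_i}{\lambda_i-\lambda_j}\Big]\qquad(j>k).
$$

These coordinates are centered and uncorrelated. Their variances are $v^2/\lambda_i=\gamma_i$ and

$$
\lambda_j\big[v^2\phi(\lambda_j)^2+(1-\lambda_j\phi(\lambda_j))^2\psi(\lambda_j)\big]=\frac{v^2\lambda_j\psi(\lambda_j)}{v^2+\lambda_j^2\psi(\lambda_j)}=\gamma_j .
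$$

So the leading term has covariance exactly $\Gamma/n$. The theorem follows from (7) and the triangle inequality in $L^2$. ∎

### A.4 Computing the averages

We use color-coding (Alon et al., 1995), as Hopkins and Steurer (2017) do for self-avoiding walks. Give each sample one of $r+1$ colors independently and uniformly. In $M_r$, keep only the tuples whose colors are all different, and multiply by $(r+1)^{r+1}/(r+1)!\le e^m$. The result $\tilde M_r$ has conditional mean $M_r$ given the data. Dynamic programming over sets of colors computes it in $O(2^mnd)$ operations.

Let $\kappa$ be the symmetrized kernel of $u^TM_r$. For any two index sets $I,I'$, the expectation $\mathbb E[\kappa(Z_I)\kappa(Z_{I'})]$ is the second moment of a conditional expectation, so it is nonnegative. Hence

$$
\mathbb E(u^T\tilde M_r)^2\le e^{2m}\,\mathbb E(u^TM_r)^2\le C^m\|u\|_\Sigma^2 ,
$$

where the last step uses Lemmas 8 and 10 with $p=\zeta^r$.

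Every polynomial used by the estimator has bounded norm on $\mathcal C_0$, which encloses a fixed disc around zero. Its coefficients are therefore at most $C^m$. Averaging $C^mn^2=n^{O(1)}$ independent colorings, with a larger $C$, changes each $u^T\hat\beta_p$ by at most $\|u\|_\Sigma/n$ in $L^2$. This error is absorbed in both parts of Section A.3.

## Appendix B. Minimax lower bounds

### B.1 Proof of Theorem 2

*A family of instances.* For $j>k$, let $w_j\in\mathbb R^d$ be supported on the major coordinates, with entries

$$
w_{ji}=\frac{\sqrt{\lambda_i}\,\beta_i}{(\lambda_i-\lambda_j)\psi(\lambda_j)} .
$$

Then $\|w_j\|^2=1/\psi(\lambda_j)\le C$. For $t\in\mathbb R^d$ of small norm, define

$$
N(t)=\sum_{j>k}t_je_jw_j^T,\qquad L_t=\Sigma^{1/2}+N(t),\qquad\Sigma_t=L_tL_t^T,\qquad\beta_t=P_t(\beta+P_0t),
$$

where $P_t$ projects onto the top-$k$ eigenspace of $\Sigma_t$. Let $\theta_t=(\Sigma_t,\beta_t,v)$. Note that $\|N(t)\|_F\le C\|t\|$.

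Let $f=1/\zeta$ on $\Omega_1$ and $f=0$ on $\Omega_0$. Then $P_t=L_tf(L_t^TL_t)L_t^T$, so

$$
\beta_t=L_t\alpha(t),\qquad\alpha(t)=f(L_t^TL_t)L_t^T(\beta+P_0t).
$$

The formula $f(A)=\oint f(\zeta)(\zeta-A)^{-1}d\zeta$ shows that $\alpha$ and its first two derivatives are bounded by $C$ on $\|t\|\le\varepsilon_0$. In particular, $\theta_t\in\mathcal N_\varepsilon(\theta)$ when $\|t\|\le c\varepsilon$.

Let $J_t=\partial\beta_t/\partial t$. The derivative of $P_t$ at zero in direction $\xi$ has zero diagonal blocks. Its $(j,i)$ entry is $\xi_jw_{ji}\sqrt{\lambda_i}/(\lambda_i-\lambda_j)$ for $i\le k<j$. By the choice of $w_j$, this gives $J_0=I$. Consequently,

$$
(J_t-I)\xi=N(\xi)\big(\alpha(t)-\alpha(0)\big)+\Sigma^{1/2}\big(\alpha'(t)-\alpha'(0)\big)\xi+N(t)\alpha'(t)\xi ,
\tag{8}
$$

and $\|J_t-I\|\le C\|t\|$.

*Fisher information.* Under $\theta_t$, write $x=L_tg$ with $g$ standard normal. The law of the major coordinates does not depend on $t$. Given them, the minor coordinates are independent, with $x_j\sim N(t_jw_j^Tg,\lambda_j)$. The information in one observation $(x,y)$ is therefore

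$$
\mathcal I(t)=\sum_{j>k}\frac{e_je_j^T}{\lambda_j\psi(\lambda_j)}+\frac{J_t^T\Sigma_tJ_t}{v^2}\ \preceq\ \Gamma^{-1}+C\|t\|I\ \preceq\ (1+C\|t\|)\,\Gamma^{-1},
\tag{9}
$$

by (3) and $\Gamma\preceq CI$.

*The prior.* Let the columns of $W$ be an orthonormal basis of the range of $\Gamma^{1/2}\Sigma_T\Gamma^{1/2}$, chosen so that $W^T\Gamma W$ is diagonal. Put $t=\Gamma^{1/2}W\tau$. Let the coordinates of $\tau$ be independent with density $\delta^{-1}\cos^2(\pi\tau_l/(2\delta))$ on $[-\delta,\delta]$, where $\delta=c_0\varepsilon/\sqrt{r_T}$ and $c_0$ is a small constant.

This prior has information $(\pi^2/\delta^2)I$, and it satisfies $\mathbb Et=0$ and $\mathbb Ett^T\preceq\delta^2\Gamma$. By Ky Fan's inequality,

$$
\|t\|^2\le\delta^2\operatorname{tr}(W^T\Gamma W)\le C\delta^2r_T .
$$

So the prior is supported in $\mathcal N_\varepsilon(\theta)$. Also $\delta\le C\varepsilon$, because $r_T\ge b$.

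We claim that $\bar J=\mathbb EJ_t$ satisfies

$$
\|\Gamma^{-1/2}(\bar J-I)\Gamma^{1/2}\|\le C\varepsilon .
\tag{10}
$$

We have $\|N(\xi)q\|_{\Gamma^{-1}}\le C\|\xi\|_{\Gamma^{-1}}\|q\|$ for every $q$, as well as $\Sigma\preceq C\Gamma$ and $\|\xi\|\le C\|\xi\|_{\Gamma^{-1}}$. Hence the first two terms of (8) have $\Gamma^{-1}$-norm at most $C\varepsilon\|\xi\|_{\Gamma^{-1}}$. The third term is small after averaging. With $q(t)=\alpha'(t)\xi$,

$$
\|\mathbb E[N(t)q(t)]\|^2_{\Gamma^{-1}}\le C\big\|\mathbb E[\Gamma^{-1/2}t\,q(t)^T]\big\|_F^2\le C\delta^2\,\mathbb E\|q(t)\|^2\le C\varepsilon^2\|\xi\|_{\Gamma^{-1}}^2 .
$$

This proves (10).

*The Bayes risk.* The van Trees inequality (Gill and Levit, 1995) states that the Bayes error matrix of any estimator is at least $B\mathcal J^{-1}B^T$. Here $B=\mathbb E[\partial\beta_t/\partial\tau]$, and $\mathcal J$ is the prior information plus the averaged information in the sample. In our case $B=\bar J\Gamma^{1/2}W$, and (9) gives $\mathcal J\preceq(1+C\varepsilon)(n+\pi^2/\delta^2)I$. By (10) and the choice of $W$,

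$$
\|\Sigma_T^{1/2}B\|_F\ge(1-C\varepsilon)\|\Sigma_T^{1/2}\Gamma^{1/2}\|_F .
$$

Thus every estimator has Bayes risk at least

$$
\frac{(1-C\varepsilon)\operatorname{tr}(\Sigma_T\Gamma)}{n+\pi^2/\delta^2}.
\tag{11}
$$

*The normalization.* Let $\psi_t,\phi_t$ be the functions (2) for $\theta_t$, and let $\omega_t(\lambda)=v^2\phi_t(\lambda)/\lambda$. Then $\Gamma_{\theta_t}=L_t\,\omega_t(L_t^TL_t)L_t^T$.

On $\mathcal C_0$ we have $\psi_t(\zeta)=\beta_t^T\Sigma_t(\Sigma_t-\zeta)^{-2}\beta_t$. So $|\psi_t-\psi_0|\le C\varepsilon$ there, and also inside by the maximum principle. Hence $|\omega_t-\omega_0|\le C\varepsilon$ on the spectrum of $L_t^TL_t$. The function $\omega_0$ is bounded and holomorphic on $\Omega_0\cup\Omega_1$, and $\omega_0(\Sigma)\succeq cI$. The resolvent formula therefore gives $\omega_t(L_t^TL_t)\preceq(1+C\varepsilon)\,\omega_0(\Sigma)$. Since $\mathbb EN(t)=0$,

$$
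\mathbb E\,u^T\Gamma_{\theta_t}u\le(1+C\varepsilon)\big(\|u\|_\Gamma^2+C\,\mathbb E\|N(t)^Tu\|^2\big).
$$

Moreover,

$$
\mathbb E\|N(t)^Tu\|^2=\sum_{i\le k}\mathbb E\Big(\sum_{j>k}t_ju_jw_{ji}\Big)^2\le\delta^2\sum_{j>k}\gamma_ju_j^2\|w_j\|^2\le C\delta^2\|u\|_\Gamma^2 .
$$

Thus $\mathbb E\,\Gamma_{\theta_t}\preceq(1+C\varepsilon)\Gamma$. The supremum of the relative risk is at least $n$ times the Bayes risk divided by $\mathbb E\operatorname{tr}(\Sigma_T\Gamma_{\theta_t})$. The theorem now follows from (11). ∎

### B.2 Proof of Theorem 5

We compare $\theta$ with a mixture over random signs, following Ingster's method (Ingster and Suslina, 2003). The major coordinates other than $i$ keep their law and coefficients and stay independent of the rest. We subtract their contribution from $y$ and omit them from the notation. Let $\rho=\beta_i$, which we may take to be positive, and let $S=\Sigma_{S,-k}$.

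*The alternatives.* Put $\eta=c_0\min\{\sqrt{\operatorname{tr}\mathcal V}/n,\ \varepsilon^2\}$ for a small constant $c_0$. For signs $(\sigma_j)_{j>k}$, define $w\in\mathbb R^{d-k}$ by

$$
w_j=\sigma_j\,\rho\lambda_j\sqrt{\eta/\operatorname{tr}\mathcal V}.
$$

The quantities $\|w\|^2=\rho^2\eta$ and $q=w^TSw\le a\rho^2\eta$ do not depend on the signs. Let $\kappa=1+O(\eta)$ be the smaller root of $\kappa=1+\kappa^2q/v^2$. For small $c_0$ we have $\kappa a\le(a+b)/2$. The intermediate value theorem then gives $\mu\in[\lambda_i,\lambda_i(1+4\eta)]$ such that

$$
\mu(1-\vartheta)=\lambda_i,\qquad\text{where }\ \vartheta=\frac{\mu\eta-\kappa q/\rho^2}{\lambda_i}\in[c\eta,\,2\eta].
$$

Set $g=(\mu w-\kappa Sw)/(\lambda_i\rho)$ and $h=\kappa Sw/v^2$. With independent $x_i\sim N(0,\lambda_i)$, $e\sim N(0,v^2)$ and $\xi\sim N(0,S)$, define

$$
y=\rho x_i+e,\qquad x_{-k}=gx_i+he+\xi,\qquad\beta'=\big(\rho(1-\vartheta),\,w\big).
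$$

Since $w^Tg=\rho\vartheta$ and $1-w^Th=1/\kappa$, the residual is $y-x^T\beta'=e/\kappa-w^T\xi$. It has variance $v^2/\kappa$. It is uncorrelated with $x$, because $v^2h/\kappa=Sw$, and so it is independent of $x$. This law is therefore a Gaussian linear model with coefficient $\beta'$. Its covariance $\Sigma'$ satisfies

$$
\Sigma'\beta'=\mathbb E[xy]=(\lambda_i\rho,\ \lambda_i\rho g+v^2h)=\mu\beta' .
$$

All parameters differ from those of $\theta$ by at most $C\sqrt\eta\le\varepsilon$. By Weyl's inequality, $\mu\ge b$ is among the top $k$ eigenvalues. So each alternative lies in $\mathcal N_\varepsilon(\theta)$.

*Indistinguishability.* The observed vectors $\mathbf x=(x_i^{(l)})_{l\le n}$ and $\mathbf e=Y-\rho\mathbf x$ have the same law under $\theta$ and under every alternative. Condition on them, and let the signs be uniform. The minor columns of $X$ are then independent. Column $j$ has law $N(0,\lambda_jI_n)$ under $\theta$. Under the mixture, it is an equal mixture of $N(\pm m_j,\lambda_jI_n)$, where

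$$
\|m_j\|^2\le C\eta\lambda_j^2\,\Xi/\operatorname{tr}\mathcal V,\qquad\Xi=\|\mathbf x\|^2+\|\mathbf e\|^2 .
$$

The conditional Kullback–Leibler divergence of the mixture from the null is at most

$$
\log(1+\chi^2)=\sum_{j>k}\log\cosh\frac{\|m_j\|^2}{\lambda_j}\le\frac{C\eta^2\Xi^2}{\operatorname{tr}\mathcal V}.
$$

Since $\mathbb E\Xi^2\le Cn^2$, the total divergence is at most $Cc_0^2$. By Pinsker's inequality, the total variation distance is at most $1/2$ for small $c_0$. The $i$-th coefficient differs by $\rho\vartheta\ge c\rho\eta$ between $\theta$ and every alternative. Le Cam's two-point argument gives a risk of at least $c\rho^2\eta^2$. ∎

## Appendix C. Target-free estimators, ridge regression and PCR

### C.1 The row space

Let $P$ be the orthogonal projection onto the row space of $X$.

**Lemma 11.** *Let $r_k\ge Cn$, and let $u$ be a unit vector in the major subspace. With probability at least $1-2e^{-cr_k}\ge1/2$, all eigenvalues of $X_{-k}X_{-k}^T$ lie in $[\tilde\lambda/2,2\tilde\lambda]$. Moreover,*

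$$
\mathbb E\|(I-P)u\|^2\ge c\min\{\tilde\lambda/n,1\},\qquad\mathbb E\|Pu\|^2\le Cn/\tilde\lambda .
$$

*Proof.* For a fixed unit vector $q\in\mathbb R^n$, Bernstein's inequality gives $\big|\|X_{-k}^Tq\|^2-\tilde\lambda\big|\le\tilde\lambda/4$ except with probability $2e^{-cr_k}$. A union bound over a $1/4$-net of size $9^n$ proves the first claim.

On this event, the vector $q'=(u_k,-X_{-k}^+Xu)$ lies in $\ker X$ and satisfies $u^Tq'=1$. Thus

$$
\|(I-P)u\|^2\ge\|q'\|^{-2}\ge\big(1+2\|Xu\|^2/\tilde\lambda\big)^{-1}.
$$

The variable $\|Xu\|^2$ is independent of $X_{-k}$ and has mean at most $Kn$. Jensen's inequality gives the lower bound. The same display gives $\mathbb E\|Pu\|^2\le2Kn/\tilde\lambda+2e^{-cr_k}$, and $r_k\ge\tilde\lambda/a$ finishes the proof. ∎

We also use a standard symmetrization. Let $Q$ be a uniformly random orthogonal matrix, independent of the data. For a target-free estimator, put $\bar\beta=Q^T\hat\beta(XQ^T,Y)$. The risk of $\bar\beta$ on $(\theta,\Sigma_T)$ is the average risk of $\hat\beta$ over the rotations of this pair.

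Given $(X,Y)$, replacing $Q$ by $Q(2P-I)$ preserves its law and leaves $XQ^T$ unchanged. So $\bar\beta$ and $(2P-I)\bar\beta$ have the same conditional law. Whenever $u^T\bar\beta$ is integrable, it follows that

$$
\mathbb E\,u^T\bar\beta=\mathbb E\,u^TP\bar\beta .
\tag{12}
$$

Below, $\rho=\|\beta\|$ and, unless stated otherwise, $u=\beta/\rho$.

### C.2 Proof of Theorem 4

Lemma 11 applies because $r_k\ge\tilde\lambda/a$. Suppose the first alternative fails for every rotation. Then $\mathbb E(u^T\bar\beta-\rho)^2\le\rho^2/4$, and (12) gives

$$
\rho/2\le\mathbb E\,u^TP\bar\beta\le\big(\mathbb E\|Pu\|^2\big)^{1/2}\big(\mathbb E\|\bar\beta\|^2\big)^{1/2}.
$$

Hence $\mathbb E\|\bar\beta\|^2\ge c\tilde\lambda/n$. For $\tilde\lambda\ge Cn$, this gives $\mathbb E\|\bar\beta-\beta\|^2\ge\frac12\mathbb E\|\bar\beta\|^2-\rho^2\ge c'\tilde\lambda/n$. The second alternative therefore holds for some rotation. ∎

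### C.3 Proof of Theorem 6

*Part 1.* We have $\mathbb E[\hat\beta\mid X]=w(\hat\Sigma_S)P\beta$ and $w(\hat\Sigma_S)P\preceq P$. Hence

$$
u^T\big(\beta-\mathbb E[\hat\beta\mid X]\big)\ge\rho\|(I-P)u\|^2 .
$$

Apply Jensen's inequality and Lemma 11.

*Part 2.* Let $X'$ and $X''$ be the two halves of the design, and let the columns of $\hat U$ be the selected components. They lie in the row space of $X'$. Let $\Pi$ project onto their span, orthogonally for the inner product defined by $\Sigma$.

Given $X'$, the Gaussian residual $y-x^T\Pi\beta$ of a new sample is independent of $\hat U^Tx$. Therefore $\mathbb E[\hat\beta\mid X',X''\hat U]=\Pi\beta$. Moreover,

$$
(\Sigma\beta)^T(\beta-\Pi\beta)=\|\beta-\Pi\beta\|^2_\Sigma\ \ge\ \min_{q}\big\|\Sigma^{1/2}\beta-(X'\Sigma^{1/2})^Tq\big\|^2 .
$$

The rows of $X'\Sigma^{1/2}$ have covariance $\Sigma^2$. Its minor trace is $\operatorname{tr}\mathcal V$, and its minor effective rank is $\operatorname{tr}\mathcal V/\lambda_{k+1}^2\ge Cn$. By Lemma 11 applied to this matrix, the right side has expectation at least $c\min\{\operatorname{tr}\mathcal V/n,1\}$. Take $u=\Sigma\beta/\|\Sigma\beta\|$ and apply Jensen's inequality.

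*Part 3.* First suppose $\tilde\lambda\le n^{3/4}$. Take $\Sigma_T=\operatorname{diag}(0,I_{d-k})$, so that $\operatorname{tr}(\Sigma_T\Gamma)\le C\tilde\lambda$. Let $\Pi'$ project onto the orthogonal complement of the columns of $X_k$, and let $\boldsymbol\epsilon=Y-X\beta$. Interpolation gives $\Pi'X_{-k}\hat\beta_{-k}=\Pi'\boldsymbol\epsilon$. On the event of Lemma 11, which is independent of $(X_k,\boldsymbol\epsilon)$, we get

$$
\|\hat\beta_{-k}\|^2\ge\frac{\|\Pi'\boldsymbol\epsilon\|^2}{2\tilde\lambda}.
$$

The risk is thus at least $v^2(n-k)/(4\tilde\lambda)$, and the relative risk is at least $cn^2/\tilde\lambda^2\ge c\sqrt n$.

Now suppose $\tilde\lambda>n^{3/4}$. Take $\Sigma_T=uu^T$, so that $\operatorname{tr}(\Sigma_T\Gamma)\le C$. We may assume that $\bar\beta$ has finite risk. Interpolation gives $P\bar\beta=X^+Y$, so (12) and Lemma 11 yield

$$
\rho-\mathbb E\,u^T\bar\beta=\rho\,\mathbb E\|(I-P)u\|^2\ge cn^{-1/4}.
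$$

The average risk over rotations is therefore at least $cn^{-1/2}$, and some rotation has relative risk at least $c\sqrt n$. ∎
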